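# Light-Tailed Populations with the Same Ratios of Sample Means Differ Only by Scale

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider bivariate populations $(x,y)$ in which $Ey\ne0$ and $x$ is not proportional to $y$. We prove that two such populations with all exponential moments finite differ only by a scale factor if the ratio $\bar x/\bar y$ has the same distribution under both for infinitely many sample sizes. Equality of the Cornish–Fisher series already suffices, and independence of $x$ and $y$ is not assumed. No fixed exponential moment is enough: we construct non-normal populations with exponential tails whose ratio is exactly normal for every sample size. When all exponential moments are finite, the Cornish–Fisher series of the ratio diverges at almost every level unless the population is normal.

**Key words:** *ratio of sample means, Cornish–Fisher expansion, characterization of distributions, random walk, analytic continuation.*

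## 1. Introduction

Let $(x_i,y_i)$ be independent copies of $(x,y)$ and put $R_n=\bar x/\bar y$, with $R_n=0$ when $\bar y=0$. Work on this statistic normally starts from the population and approximates the law of $R_n$. Geary (1930) treated normal populations, Bai and Rao (1992) established the Edgeworth expansion, and Traat (1994) studied the first correction to the normal quantile. For a recent application see Merhav (2026).

Each correction involves the joint cumulants only through certain combinations. This leads to three questions. How much of the population do the laws of the ratio depend on? Can all corrections vanish for a non-normal population? When can they be summed?

For $n=1$ most of the population is lost, since $(x,y)$ may be multiplied by any positive random factor. Even for independent variables the law of one quotient does not identify them (Mauldon (1956), Laha (1958)). The classical uniqueness theorems use independence and several quotients jointly (Kotlarski (1967); Kagan, Linnik and Rao (1973)). The closest results we know that use all sample sizes are univariate: Bondesson (1983) on Student's statistic, and Kwaśnicki (2020) on recovering a random walk from its laws on a half-line. Here the laws of one scalar statistic must identify a bivariate distribution with arbitrary dependence.

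We use the notation
$$\eta=Ey,\quad \theta=Ex/\eta,\quad X=(x-\theta y)/\eta,\quad Y=y/\eta,\quad \sigma^2=EX^2 .$$
Thus $EX=0$, $EY=1$, and $R_n-\theta=\bar X/\bar Y$ when $\bar y\neq0$. A population is *regular* if all its moments are finite, $\eta\ne0$ and $\sigma>0$. It is *light-tailed* if $Ee^{c(|x|+|y|)}<\infty$ for every $c$. Bounded and normal populations are light-tailed. A star marks quantities belonging to a second population.

The main result is Theorem 3.1: **two regular light-tailed populations whose ratios have the same law for infinitely many $n$ differ only by a constant factor.** No density or Cramér condition is needed.

Section 2 prepares this by showing that, for any regular population, the Cornish–Fisher series determines the level curves of the formal cumulant function, each up to its own dilation. Section 3 proves that light tails force these dilations to coincide. Section 4 shows that exponential tails do not, and constructs exactly normal ratios. Section 5 settles the convergence question for regular light-tailed populations. We do not treat centred populations, and we do not decide whether finitely many sample sizes can suffice.

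## 2. Moments of the ratio and level curves

Let the population be regular. Expand $(\bar X/\bar Y)^k$ in a Taylor series about $(0,1)$ and take expectations term by term. A monomial of degree $d$ in $\bar X$ and $\bar Y-1$ contributes a polynomial in $h=1/n$ of order at least $d/2$. We therefore obtain a formal power series $\mu_k(h)$.

Put $\varepsilon=n^{-1/2}$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Edgeworth series of $S_n=\sqrt n(R_n-\theta)/\sigma$ is the unique series
$$F(z,\varepsilon)=\Phi(z)+\phi(z)\sum_{j\ge1}\varepsilon^jp_j(z),$$
with polynomials $p_j$, whose termwise moments are $(\sigma\varepsilon)^{-k}\mu_k(\varepsilon^2)$. The formal solution of $F(Q,\varepsilon)=\Phi(z)$ is
$$Q(z,\varepsilon)=z+\sum_{j\ge1}\varepsilon^jq_j(z),\qquad \deg q_j\le j+1. \tag{2.1}$$
See Bhattacharya and Ghosh (1978) and Hall (1992, Ch. 2). We call $\theta+\sigma\varepsilon Q$ the *Cornish–Fisher series* of the ratio. Two populations have the same series exactly when they have the same $\theta$ and the same $\mu_k$ for all $k$.

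For example, $q_1(z)=\sigma^{-3}E(X^3)(z^2-1)/6-\sigma^{-1}E(XY)z^2$. This differs from the formula in Traat (1994), where the third cumulant (2.2) lacks the term $6\lambda_1$.

These series are tied to the actual laws without any smoothness assumption. Let $\chi_k(t)=t^k1\{|t|\le1\}$. As a function of $(\bar X,\bar Y)$, the variable $\chi_k(R_n-\theta)$ is bounded, and it is smooth near $(0,1)$. So it differs from its Taylor polynomial of degree $d-1$ by at most $C(|\bar X|+|\bar Y-1|)^d$, whose expectation is $O(n^{-d/2})$. Hence we have the asymptotic expansion
$$E\chi_k(R_n-\theta)\sim\mu_k(1/n). \tag{2.2}$$

For a random variable $V>0$, the function $k_V(r)=-\log Ee^{-rV}$ increases strictly from $0$ to $\infty$. Write $\rho_V$ for its inverse. The next lemma starts from Frullani's integral, a familiar way of computing logarithmic expectations (see Merhav and Sason (2020)).

**LEMMA 2.1.** *Let $V,V'$ be positive, with $V/V'$ bounded above and below by positive constants. For the means of $n$ independent copies of $(V,V')$,*
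$$E\log\frac{\bar V}{\bar V'}=\int_0^\infty ne^{-n\tau}\log\frac{\rho_{V'}(\tau)}{\rho_V(\tau)}\,d\tau. \tag{2.3}$$

PROOF. Since $\log(A/B)=\int_0^\infty(e^{-rB}-e^{-rA})\,dr/r$, the left side equals
$$\int_0^\infty\big(e^{-nk_{V'}(r)}-e^{-nk_V(r)}\big)\frac{dr}r .$$
Insert $e^{-nk_V(r)}=\int_0^\infty ne^{-n\tau}1\{r<\rho_V(\tau)\}\,d\tau$, do the same for $V'$, and integrate first in $r$. Both uses of Fubini's theorem are valid because $\log(\bar V/\bar V')$ and $\log(\rho_{V'}/\rho_V)$ are bounded. q.e.d.

For $w=(a,b)$, let $L(w)=\log Ee^{aX+bY}$, understood as a formal power series if necessary.

**THEOREM 2.2.** *Two regular populations have the same Cornish–Fisher series if and only if $\theta=\theta^*$ and there is a formal power series $g$, with $g(0)=1$, such that*
$$L^*\big(g(L(w))\,w\big)=L(w). \tag{2.4}$$
*The series $g$ converges near $0$ if $L$ and $L^*$ do. The Cornish–Fisher series and the moments of $y$ together determine all joint moments of $(x,y)$.*

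PROOF. Let $\mathcal L$ be the bijection of formal series that sends $\tau^j$ to $j!\,h^j$. For any $V$ with all moments finite and $EV=1$, define $\rho_V(\tau)=\tau+\cdots$ by formal inversion.

We claim that the termwise expectation of the Taylor series of $\log\bar V$ about $1$ is $\mathcal L\log(\tau/\rho_V(\tau))$. If $1/2\le V\le2$, this follows from (2.3) with $V'=1$ and Watson's lemma. Each coefficient on either side is a polynomial in finitely many moments. The vectors $(EV^2,\dots,EV^N)$ of these bounded variables fill a set with non-empty interior, so the claim holds in general.

Apply it to $V=Y+sX$ and to $V=Y$, and subtract. Writing $\rho_s=\rho_{Y+sX}$, we obtain
$$\sum_{k\ge1}\frac{(-1)^{k-1}}k\,s^k\mu_k(h)=\mathcal L\log\frac{\rho_0(\tau)}{\rho_s(\tau)}. \tag{2.5}$$
The coefficient of each power of $h$ is a polynomial in $s$. Thus $\mu_k=\mu_k^*$ for all $k$ exactly when $\rho_s^*/\rho_s$ does not depend on $s$, that is, when
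$$\rho^*_s(\tau)=g(-\tau)\rho_s(\tau)$$
for some $g$ with $g(0)=1$.

By definition $L(-s\rho_s,-\rho_s)=-\tau$. The last display is therefore the restriction of (2.4) to the line through $(s,1)$. A formal series that vanishes on all these lines is zero, which proves the criterion. Finally $g(-\tau)=\rho_0^*/\rho_0$. This converges when $L$ and $L^*$ do, and it equals $1$ when $y$ and $y^*$ have the same moments. q.e.d.

Equation (2.4) says that each level curve of $L^*$ is a dilate, about the origin, of the corresponding level curve of $L$. For positive populations there is an exact version.

**THEOREM 2.3.** *Let $x,x^*\ge0$ and $y,y^*>0$.*

*(a) Without any moment assumption, $R_n$ and $R_n^*$ have the same law for every $n$ if and only if, for every $m\in(0,1)$, the curve*
$$\{(a,b)\in(0,\infty)^2:\ Ee^{-ax-by}=m\}$$
*is a dilate about the origin of the corresponding curve for $(x^*,y^*)$.*

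*(b) If both populations are regular and have moment generating functions finite near $0$, then equality of their Cornish–Fisher series implies equality of the laws of the ratios for every $n\geq1$.*

PROOF. For $|t|<1$ put $V_t=(1+t)x+(1-t)y$ and $r_t=\rho_{V_t}$. The curve at level $e^{-\tau}$ consists of the points $r_t(\tau)(1+t,1-t)$. With $U_n=(R_n-1)/(R_n+1)$, Lemma 2.1 gives
$$E\log(1+tU_n)=\int_0^\infty ne^{-n\tau}\log\frac{r_0(\tau)}{r_t(\tau)}\,d\tau .$$
The left side, as a function of $t$, determines the law of the bounded variable $U_n$. A bounded continuous function is determined by its Laplace transform at the positive integers. So the laws agree for all $n$ exactly when $r_t^*/r_t=r_0^*/r_0$ for all $t$. This is (a).

In (b), the two normalizations differ only by the factor $\eta/\eta^*>0$. Hence (2.4) gives $r_t^*(\tau)/r_t(\tau)=(\eta/\eta^*)g(-\tau)$ for small $\tau>0$. The functions $r_t$ and $r_t^*$ are real analytic on $(0,\infty)$, so $r_t^*/r_t=r_0^*/r_0$ everywhere. q.e.d.

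## 3. The uniqueness theorem

We need two classical results.

*Iversen's theorem* (Iversen (1914)). Let $f$ be a non-constant entire function and $\varphi$ a holomorphic germ of its inverse at $m_0$. Every path starting at $m_0$ can be uniformly approximated by paths starting at $m_0$ along which $\varphi$ continues analytically.

*Radó's theorem* (Rudin (1987), Theorem 12.14). A continuous function on a disc that is holomorphic wherever it is non-zero is holomorphic on the whole disc.

**THEOREM 3.1.** *For two regular light-tailed populations the following are equivalent.*

1. *$(x^*,y^*)$ has the law of $(cx,cy)$ for some constant $c\ne0$.*
2. *$R_n$ and $R_n^*$ have the same law for infinitely many $n$.*
3. *Along some infinite sequence of sample sizes, $\sup_t|P(R_n\le t)-P(R^*_n\le t)|=O(n^{-k})$ for every $k$.*
4. *The two Cornish–Fisher series coincide.*

PROOF. Clearly 1 implies 2, and 2 implies 3. Under 3, the law of large numbers gives $\theta=\theta^*$. Since $\chi_k$ has bounded variation, (2.2) then gives $\mu_k=\mu_k^*$, which is 4.

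Assume 4. The functions $M(a,b)=Ee^{aX+bY}$ and $M^*$ are entire on $\mathbb C^2$. By Theorem 2.2, near the origin
$$M^*\big(G(M(w))\,w\big)=M(w), \tag{3.1}$$
where $G(m)=g(\log m)$ is holomorphic near $1$ and $G(1)=1$. Also $\sigma=\sigma^*$. We must show that $G\equiv1$.

Since $M_b(0)=1$, we can use $(a,m)$, with $m=M(a,b)$, as coordinates near the origin. Write the corresponding point as $w(a,m)=(a,\beta(a,m))$. Let $H=aM_a+bM_b$ be the radial derivative of $M$, and define $H^*$ likewise. Taylor expansion gives
$$\beta(a,1)=-\tfrac12\sigma^2a^2+O(a^3),\qquad H(w(a,1))=\tfrac12\sigma^2a^2+O(a^3). \tag{3.2}$$

Choose a small $\delta>0$ such that $H(w(a,1))\ne0$ for $0<|a|\le\delta$, and let $2\kappa$ be its minimum modulus on $|a|=\delta$. Then choose a small disc $D$ about $1$ such that
$$|H(w(a,m))-H(w(a,1))|<\kappa\qquad(|a|=\delta,\ m\in D).$$
We may suppose that the coordinates and (3.1) are valid in a neighbourhood of $\{|a|\le\delta\}\times\bar D$. By Rouché's theorem, for every $m\in D$,
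$$H(w(\cdot,m))\text{ takes every value of modulus}<\kappa\text{ in }|a|<\delta,\qquad H(w(\delta,m))\ne0. \tag{3.3}$$

*Step 1. If a holomorphic germ $\lambda$ at a point of $D$ satisfies*
$$M^*\big(\lambda(m)\,w(a,m)\big)=m\qquad\text{for all }|a|\le\delta, \tag{3.4}$$
*then $\lambda=G$.*

The germ is not identically zero, since $m$ varies. Differentiate $M^*(\lambda(M(w))w)=M(w)$ in the radial direction. Wherever $\lambda(m)\ne0$, we get for $w=w(a,m)$
$$\Big(1+\frac{\lambda'(m)}{\lambda(m)}H(w)\Big)\,H^*(\lambda(m)w)=H(w). \tag{3.5}$$
If $|\lambda'/\lambda|>1/\kappa$ at some $m$, then (3.3) supplies $w$ with $H(w)=-\lambda/\lambda'\ne0$. This contradicts (3.5). Consequently
$$|\lambda'|\le|\lambda|/\kappa, \tag{3.6}$$
and in particular $\lambda$ has no zeros.

Continue $\lambda$ along the segment towards $m=1$. Relations (3.4)–(3.6) persist under continuation. Suppose that it is possible up to, but not including, a point $m_1$. By (3.6), $\lambda$ has a finite non-zero limit $\lambda_1$ there. At $w=w(\delta,m)$, equation (3.5) gives
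$$|H^*(\lambda w)|\ge\frac{|H(w)|}{1+|H(w)|/\kappa}.$$
Thus $\partial_\lambda M^*(\lambda w(\delta,m))=H^*(\lambda w(\delta,m))/\lambda$ is non-zero at $(m_1,\lambda_1)$. The implicit function theorem continues $\lambda$ through $m_1$.

We therefore reach a germ at $1$, with $\lambda(1)\neq0$. By (3.2), the coefficient of $a^2$ in (3.4) at $m=1$ is $\frac12\sigma^2(\lambda(1)^2-\lambda(1))$. It must vanish, so $\lambda(1)=1$. Uniqueness in the implicit function theorem at $(1,1)$ now gives $\lambda=G$.

*Step 2. Returning to the origin.* Put
$$f(r)=M(0,r),\qquad f^*(r)=M^*(0,r),\qquad \Delta=\beta(0,D).$$
On $\Delta$ define $T(r)=rG(f(r))$, so that
$$f^*(T(r))=f(r). \tag{3.7}$$
We show that any analytic continuation of $T$ along a path from $\Delta$ to $\Delta$ ends in $T$ itself.

After a small perturbation, the path avoids the discrete set $\mathcal E=\{0\}\cup\{f'=0\}$. By (3.7), $r(f^*)'(T(r))\ne0$ along it. This quantity is $\partial_\lambda M^*(\lambda w)$ at $w=(0,r)$, $\lambda=T(r)/r$. So near each point $(0,r)$ of the path, the equation $M^*(\lambda w)=M(w)$ has a unique holomorphic solution $\lambda(w)$ extending $T(r)/r$. These solutions form an analytic continuation of $G\circ M$ in two variables.

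The identity $\lambda_aM_b-\lambda_bM_a=0$ holds initially and hence all along the path. At the end point it says that $\lambda$, in the coordinates $(a,m)$, depends only on $m$. Thus (3.4) holds for small $a$. Since $M^*$ is entire, it holds for all $|a|\le\delta$. Step 1 proves the assertion.

*Step 3. The continuation of $T$ is single-valued.* Let $T_1,T_2$ be germs at a point $r_0$, both obtained by continuing $T$. Moving $r_0$ slightly, we may assume $r_0\notin\mathcal E$. Choose a path $\gamma$ from $r_0$ into $\Delta$ that avoids $\mathcal E$ and along which $T_1$ continues.

Then $T_1$ also continues along every path from $r_0$ sufficiently close to $\gamma$. Since $f'\ne0$ on $\gamma$, every path from $f(r_0)$ sufficiently close to $f\circ\gamma$ is the image of such a path. Now $T_2=\varphi\circ f$ for a germ $\varphi$ of the inverse of $f^*$. By Iversen's theorem, $T_1$ and $T_2$ continue along a common path into $\Delta$. By Step 2 they end in the same germ, so $T_1=T_2$.

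*Step 4. $T$ is entire.* Let $\Omega\subset\mathbb C$ be the domain of its maximal continuation, and suppose $p\in\partial\Omega$.

We first show that $T(r)\to\infty$ as $r\to p$ in $\Omega$. Otherwise $r_j\to p$ and $T(r_j)\to\zeta_0\in\mathbb C$ for some sequence. The solutions $\zeta$ near $\zeta_0$ of $f^*(\zeta)=f(r)$ form a finite unramified covering of a punctured disc about $p$. For large $j$, the germ of $T$ at $r_j$ is one of its sheets. It therefore continues along all paths in the punctured disc, with bounded values. By Step 3 this continuation is single-valued, so the singularity at $p$ is removable. This contradicts $p\notin\Omega$.

On a small disc about $p$, consider the function equal to $1/T$ on $\Omega$ and to $0$ elsewhere. It is continuous, because the preceding paragraph applies to every boundary point. By Radó's theorem it is holomorphic, so $p$ is a pole of $T$. Then (3.7) makes $f^*$ bounded near infinity, contrary to Liouville's theorem. Hence $\Omega=\mathbb C$.

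*Step 5. Conclusion.* Interchanging the populations gives an entire $T^*$ with $f\circ T^*=f^*$ and $T^*(0)=0$. Since $f$ is injective near $0$, the composition $T^*\circ T$ is the identity. So $T$ is an injective entire function, and hence affine. From $T(0)=0$ and $T'(0)=1$ we get $T(r)=r$, that is, $G\equiv1$. Now (3.1) gives $M=M^*$, and statement 1 holds with $c=\eta^*/\eta$. q.e.d.

Comparison with a normal numerator and a constant denominator gives the following.

**COROLLARY 3.2.** *For a regular light-tailed population, all the corrections $q_j$ vanish if and only if $y$ is constant and $x$ is normal. This is also the only case in which $S_n$ is standard normal for infinitely many $n$.*

The theorem also recovers the step law of a light-tailed random walk with drift from the laws of its directions.

**COROLLARY 3.3.** *Let $\xi,\xi^*$ be random vectors in $\mathbb R^d$ with non-zero means and all exponential moments finite. Suppose neither is concentrated on a line through the origin. If the directions of $\xi_1+\dots+\xi_n$ and $\xi_1^*+\dots+\xi_n^*$ have the same law for infinitely many $n$, then $\xi^*$ has the law of $c\xi$ for some $c>0$.*

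Here the direction of the zero vector is taken to be $0$.

PROOF. By the law of large numbers the means have the same direction. Rescale so that both equal a unit vector $e$. For $u\perp e$ outside two proper subspaces of $e^\perp$, the populations $(u\cdot\xi,e\cdot\xi)$ and $(u\cdot\xi^*,e\cdot\xi^*)$ are regular. Their ratios are functions of the directions. By Theorem 3.1 they have the same law, the factor being $1$ because the means agree. The characteristic functions of $\xi$ and $\xi^*$ therefore agree on a dense set. q.e.d.

## 4. Different populations with the same ratios

No fixed exponential moment can replace the light-tail assumption, even when one of the two populations is normal.

**THEOREM 4.1.** *(a) For every $c>0$ there is a population with $y$ positive and non-constant,*
$$Ex=0,\qquad Ex^2=Ey=1,\qquad Ee^{c(|x|+y)}<\infty,$$
*such that $R_n$ has exactly the law $N(0,1/n)$ for every $n\ge1$.*

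*(b) There is a positive population, with moment generating function finite near $0$, whose ratios have for every $n$ the same laws as those of two independent unit exponential variables, but which is not a constant multiple of that pair.*

PROOF. Let $A(r)$ be holomorphic near $0$ with $A(0)=1$, and let $B(r)$ solve $B=A(rB)$, $B(0)=1$. For positive integers $t$, Lagrange's inversion formula gives
$$[r^k]\,B(r)^t=\frac t{t+k}\,[r^k]\,A(r)^{t+k}. \tag{4.1}$$
This is the Abel transformation of a sequence of binomial type (Rota, Kahaner and Odlyzko (1973)).

Suppose that we have random vectors $V_t$ in $\mathbb R^2$ and, for every $v=(a,b)$, a function $A=A_v$ such that
$$E(v\cdot V_t)^k=\frac t{t+k}\,k!\,[r^k]A_v(r)^{t+k}\qquad(k\ge0,\ t\ge1). \tag{4.2}$$
Then $Ee^{r\,v\cdot V_t}=B_v(r)^t$ for small $r$. Hence $V_1$ has a finite exponential moment, and the sum of $t$ independent copies of $V_1$ has the law of $V_t$. It remains to construct such vectors.

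(a) There is a totally skewed stable variable $S$ of index $1$ with $Ee^{qS}=q^q$ for $q>0$ (Zolotarev (1986)). Let $S^{(t)}$ have the law of $S$ exponentially tilted with parameter $t$. Let $\Gamma$ be an independent gamma variable with shape $t+\frac12$ and rate $t$. Then $W_t=\exp(S^{(t)}-\Gamma)$ satisfies
$$EW_t^k=\frac{(t+k)^{t+k}}{t^t}\Big(\frac t{t+k}\Big)^{t+1/2}=t^{1/2}(t+k)^{k-1/2}.$$
With an independent $Z_t\sim N(0,1/t)$, put
$$V_t=W_t\,e^{-Z_t^2/2}\,(Z_t,1). \tag{4.3}$$
Absorbing the factor $e^{-kZ_t^2/2}$ into the normal density gives
$$E(v\cdot V_t)^k=t(t+k)^{k-1}E(aZ_{t+k}+b)^k .$$
This is (4.2) for $A_v(r)=\exp(br+a^2r^2/2)$.

Write $V_t=(V_t',V_t'')$ and take $(x,y)=(V_t'/\sqrt t,\ V_t''/t)$. A sum of $n$ copies of $V_t$ has the law of $V_{nt}$. So $R_n$ has the law of $\sqrt t\,Z_{nt}$, which is $N(0,1/n)$. The cases $k=1,2$ give $Ex=0$, $Ex^2=Ey=1$ and $\operatorname{Var}y=2/t$. Finally $Ee^{c_0(|V_t'|+V_t'')}<\infty$ for some $c_0>0$ independent of $t$. It suffices to take $c_0\sqrt t\ge c$.

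(b) Write $(s)_k$ for the rising factorial. The numbers
$$\frac{(2t)_{3k}}{(t)_k(t+1)_k}=27^k\,\frac{(2t/3)_k}{(t)_k}\cdot\frac{((2t+2)/3)_k}{(t+1)_k}\cdot\Big(\frac{2t+1}3\Big)_k$$
are the moments of a variable $W_t$ equal to $27$ times a product of two beta variables and a gamma variable, all independent. With an independent $P_t\sim\mathrm{Beta}(t,t)$, put
$$V_t=W_tP_t(1-P_t)\,(P_t,1-P_t).$$
Writing $u=t+k$, we find
$$E(v\cdot V_t)^k=\frac tu\,\frac{\Gamma(2u+k)}{\Gamma(u)^2}\int_0^1(ap+b(1-p))^k\,(p(1-p))^{u-1}dp .$$
Apart from the factor $t/u$, this is the $k$-th moment of $a\Gamma_1+b\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent standard gamma variables of shape $u$. So (4.2) holds with $A_v(r)=((1-ar)(1-br))^{-1}$.

For the population $V_1$, the ratio $R_n$ has the law of $P_n/(1-P_n)$, just as for two independent exponentials. But the sum of the coordinates of $V_1$ is not independent of their ratio, whereas for the exponentials it is. q.e.d.

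The case $t=1$ of (4.3) can be stated directly. Let $Z_i$ be standard normal and $W_i>0$ have moments $(k+1)^{k-1/2}$, all independent. Then the mean of $Z_1,\dots,Z_n$ with weights $W_ie^{-Z_i^2/2}$ has the same law as their ordinary mean, for every $n$. The law of these weights is the one associated with Lambert's function (see Pakes (2011)).

## 5. Convergence of the Cornish–Fisher series

Divergence of Edgeworth series is familiar from examples (Blinnikov and Moessner (1998)). For ratios it is not universal among non-normal populations, because every $q_j$ vanishes in Theorem 4.1(a). Light tails again remove the exceptions.

**THEOREM 5.1.** *Let the population be regular and light-tailed. If it is bivariate normal, possibly singular, the series (2.1) converges whenever $|z|/\sqrt n$ is sufficiently small. Otherwise, for Lebesgue almost every $z$, it diverges for every $n$.*

PROOF. Rescale $X$ so that $\sigma=1$, and put $M_t(u)=M(u,-tu)$.

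*Step 1. A formula for $F$.* We have
$$1-F(z,\varepsilon)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\exp\big(\varepsilon^{-2}L(\varepsilon s,-\varepsilon^2zs)\big)\frac{ds}s, \tag{5.1}$$
where the integrand is expanded in $\varepsilon$ and integrated termwise. Indeed, take a bounded population with a smooth density and $Y\ge1/2$. Both sides are then asymptotic expansions of $P(\sum(X_i-\varepsilon zY_i)>0)$: the left by Bhattacharya and Ghosh (1978), and the right by Laplace inversion. All coefficients are polynomials in the moments, so (5.1) extends to every regular population, as in the proof of Theorem 2.2.

We use the substitution of Lugannani and Rice (1980). The Morse lemma with a parameter gives functions $r(t)=t+O(t^2)$ and $U(\omega,t)=\omega e^{J(\omega,t)}$, holomorphic near the origin, with $J(0,0)=0$ and
$$\log M_t(U(\omega,t))=\omega^2/2-r(t)\omega .$$
In (5.1), replace $s$ by $U(\varepsilon s,\varepsilon z)/\varepsilon=s+d(s)$, where $d=O(\varepsilon)$. This is legitimate termwise. If $I$ is the integrand, it changes by the derivative of $\sum_{k\ge1}I^{(k-1)}d^k/k!$, whose coefficients vanish at both ends of the contour.

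With $t=\varepsilon z$ and $\zeta=r(t)/\varepsilon$, the resulting Gaussian integrals give
$$F(z,\varepsilon)=\Phi(\zeta)-\varepsilon\phi(\zeta)\sum_{k\ge0}\frac{(-\varepsilon^2/2)^k}{k!}\,b_k(t),\qquad b_k(t)=\partial_\omega^{2k+1}J(r(t),t). \tag{5.2}$$
For a normal population, $J$ does not depend on $\omega$. Then $Q=r^{-1}(\varepsilon z)/\varepsilon$, which proves the first assertion.

*Step 2. A consequence of convergence.* Suppose that (2.1) converges for all $z$ in a set of positive measure, for some $n$ that may depend on $z$. Then, for some $C$, the bounds $|q_j(z)|\le C^j$ hold for all $j$ on a bounded set of positive measure. By the inequalities of Remez and Bernstein, a polynomial of degree $d$ that is bounded by $1$ on that set is bounded by $C_1^d$ on the complex unit disc (Borwein and Erdélyi (1995)).

Hence $Q$ is holomorphic near $(z,\varepsilon)=(0,0)$. So are its inverse in $z$, the series $F$, and the sum in (5.2). The term $t^i$ of $b_k$ contributes to $z^i\varepsilon^{i+2k}$, and different pairs $(i,k)$ give different monomials. Cauchy's estimates therefore yield $|b_k(t)|\le C_2^{k+1}k!$ on a fixed disc about $t=0$.

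Fix a small real $t\ne0$ and write $r=r(t)\neq0$. It follows that
$$O(\nu)=J(r+\nu,t)-J(r-\nu,t)=2\sum_{k\ge0}\frac{b_k(t)\,\nu^{2k+1}}{(2k+1)!}$$
extends to an entire function.

*Step 3. Normality.* Define $\nu(u)$ locally by $u=U(r+\nu,t)$. Then $\nu^2=r^2+2\log M_t(u)$ and $\nu(0)=-r$. The map $\iota(u)=U(r-\nu(u),t)$ is a local involution with fixed point $\hat u=U(r,t)\neq0$, and
$$M_t\circ\iota=M_t,\qquad \iota(u)=u\,\psi(\nu(u)),\qquad \psi(\nu)=\frac{r-\nu}{r+\nu}\,e^{-O(\nu)}. \tag{5.3}$$
The function $\psi$ is non-constant and meromorphic on $\mathbb C$, with its only pole at $-r$. The germ $\nu$ continues along every path avoiding the discrete set where $M_t\in\{0,e^{-r^2/2}\}$, and (5.3) persists.

Suppose that a loop at $0$ changes $\nu$ into a different germ $\nu_1$. Then $\nu_1(0)\ne-r$, so $\iota_1(u)=u\psi(\nu_1(u))$ is holomorphic at $0$ and vanishes there. Since $M_t'(0)=-t\ne0$, the equation $M_t\circ\iota_1=M_t$ forces $\iota_1(u)=u$. This makes $\psi$ constant, a contradiction.

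So $\nu$ is single-valued, and hence so is $\log M_t$. Therefore $M_t$ has no zeros, and $\nu$ extends to an entire function. Then $\iota$ is meromorphic on $\mathbb C$. It has no poles, since a pole would make $M_t$ bounded near infinity. An entire involution is affine, so $\iota(u)=2\hat u-u$.

Now $\psi(\nu(u))=(2\hat u-u)/u$ is injective. Thus $\nu$ is injective and hence affine, and $\log M_t$ is quadratic. All cumulants of $X-tY$ of order at least three therefore vanish for an interval of values of $t$. They are polynomials in $t$, so all joint cumulants of $(X,Y)$ of those orders vanish. The population is normal. q.e.d.
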